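\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}

\title{The Optimal Rate of Approach to the Catenoid Bound for the First Normalized Steklov Eigenvalue Among Planar Annular Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider piecewise smooth planar domains with one hole, and denote by $K$ the total absolute curvature of the inner boundary. We prove that the first perimeter-normalized Steklov eigenvalue lies at least $c/K$ below that of the critical catenoid, with $c>0$ universal. Disks with oscillating holes show that the order $1/K$ is optimal. The same rate holds for every prescribed ratio of the two boundary lengths, with an explicit limit value and with constants depending on the ratio. The proof uses a stability estimate obtained by conformal welding.
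\end{abstract}

\section{Introduction}

In the classical isoperimetric problems for eigenvalues, solved by Faber and Krahn for the Dirichlet condition and by Szeg\H{o} and Weinberger for the Neumann condition, the optimal shape is as simple as possible. In other problems no smooth domain is optimal. One then wants to know, besides the best constant, how complicated a domain must be in order to come close to it.

We study this question for the Steklov problem
\[
\Delta u=0\quad\text{in }\Omega,\qquad \partial_n u=\lambda u\quad\text{on }\partial\Omega ,
\]
whose first nontrivial eigenvalue is the minimum
\begin{equation}\label{var}
\lambda_1(\Omega)=\min_{u\in H^1(\Omega)}\frac{E(u)}{\Var(u)},\qquad
E(u)=\int_\Omega|\nabla u|^2,\quad \Var(u)=\min_{a}\int_{\partial\Omega}|u-a|^2\,ds .
\end{equation}

Weinstock \cite{W} proved in 1954 that $\lambda_1(\Omega)|\partial\Omega|\le 2\pi$ for simply connected planar domains. The annuli $\Omega_\epsilon=\{\epsilon<|z|<1\}$ violate this bound for small $\epsilon$ (see \cite{GP}). The best of them has $\epsilon_0\approx0.1467$ and gives about $6.806$. Rodriguez Qui\~nones \cite{RQ} showed that each $\Omega_\epsilon$ is critical among unit disks with a hole of perimeter $2\pi\epsilon$. He conjectured that $\Omega_{\epsilon_0}$ is a maximizer among domains with one hole, tested this against translated and oscillating holes, and left the second variation open.

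Among circular holes of a given radius the concentric one is indeed best, by a theorem of Ftouhi \cite{F}. The general conjecture, however, is false. Fraser and Schoen \cite{FS16} proved that every Riemannian annulus satisfies
\begin{equation}\label{FS}
\lambda_1(\Omega)|\partial\Omega|\le 4\pi/t_1\approx 10.475,\qquad t_1\tanh t_1=1,
\end{equation}
with equality for the critical catenoid. Using the boundary homogenization of Bucur and Nahon \cite{BN}, Karpukhin and Lagac\'e \cite[Corollary 1.3]{KL} showed that \eqref{FS} is strict for smooth planar domains, and that disks with rapidly oscillating holes come arbitrarily close to equality. To our knowledge, no lower bound for the gap has been given.

Rates are known in two neighboring problems. Karpukhin and Stern \cite{KS} found the order $\log b/b$ for surfaces with a growing number $b$ of boundary components. For simply connected polygons with at most $N$ sides, the preprints \cite{CGHLY,CZ} show that the smallest gap in Weinstock's inequality has order $N^{-3}$.

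In this note we measure the complexity of a hole by the total absolute curvature $K$ of its boundary, corners included. For all large $K_0$ we prove
\begin{equation}\label{intro1}
\frac{4\pi}{t_1}-\frac{C}{K_0}\ \le\ \sup_{K\le K_0}\lambda_1(\Omega)|\partial\Omega|\ \le\ \frac{4\pi}{t_1}-\frac{c}{K_0},
\end{equation}
where the supremum is over piecewise smooth planar domains with one hole and no cusps. No bound on the curvature of the outer boundary is assumed. For polygonal holes with at most $N$ sides, the gap has order exactly $1/N$.

We deduce \eqref{intro1} from the corresponding result under the constraint of \cite{RQ}, namely outer length $2\pi$ and inner length $2\pi\epsilon$. In that class the supremum of $\lambda_1$ is the root $\lambda_*=\lambda_*(\epsilon)\in(0,\min\{1,1/\epsilon\})$ of
\begin{equation}\label{root}
\artanh\lambda_*+\artanh(\epsilon\lambda_*)=\frac1{\lambda_*}+\frac1{\epsilon\lambda_*}.
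\end{equation}
For each fixed $\epsilon>0$ the gap again has order exactly $1/K$, whether or not the outer boundary is required to be a circle. The number $\lambda_*$ was found in \cite{FS11} as the maximum among rotationally symmetric metrics. Our argument removes the symmetry assumption, and it does not use \eqref{FS}.

Section 2 collects the known results that we need. In Section 3 we prove a stability estimate for Riemannian annuli and use it to obtain the upper bound, Theorem \ref{main}, which is our main result. Section 4 gives the matching examples. It also shows that no $\Omega_\epsilon$ is a local maximizer, and that the upper bound fails for annuli that are only immersed in the plane.

\section{Cylinders and Conformal Maps}

We first fix the class of domains and the notation.

\begin{defn}
A \emph{planar annular domain} is a bounded domain whose boundary consists of two disjoint, piecewise smooth Jordan curves without cusps, an inner one $\Gamma_-$ and an outer one $\Gamma_+$. We write $K$ for $\int_{\Gamma_-}|\kappa|\,ds$ plus the sum of the absolute values of the turning angles at the corners of $\Gamma_-$.
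\end{defn}

Thus $K\ge2\pi$, and $K\le\pi N$ for a polygonal hole with $N$ sides. We also consider smooth Riemannian annuli, with boundary components $\Gamma_\pm$. Except in scale-invariant statements, we normalize
\begin{equation}\label{norm}
|\Gamma_+|=2\pi,\qquad|\Gamma_-|=2\pi\epsilon,\qquad \epsilon\in(0,\infty).
\end{equation}
The letters $c,C$ denote positive constants depending only on $\epsilon$. In Section 3 all constants can be chosen uniformly for $\epsilon$ in a compact subset of $(0,\infty)$.

A smooth annulus is conformal to a cylinder $Z_T=[0,T]\times\T$, where $\T=\mathbb R/2\pi\mathbb Z$. We use the coordinate $w=t+i\theta$, with $\Gamma_-=\{t=0\}$, and write
\[
ds=\epsilon\,m_-\,d\theta\quad\text{on }\Gamma_-,\qquad ds=m_+\,d\theta\quad\text{on }\Gamma_+ .
\]
The densities $m_\pm$ have mean one. Since $E$ is conformally invariant, $\lambda_1$ depends only on $\epsilon$, $T$ and $m_\pm$. For $q$ of mean zero we put $\|q\|_{-1/2}^2=\sum_{n\ne0}|\hat q(n)|^2/|n|$.

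\subsection{The symmetric cylinder}

Suppose that $m_\pm\equiv1$, and define the smooth increasing function $\nu(T)$ by
\[
\artanh\nu+\artanh(\epsilon\nu)=T .
\]
The lowest eigenvalue of angular frequency $n\ge1$ has an eigenfunction $\cosh(n(t-t_0))e^{in\theta}$ and equals $n\nu(nT)$. The only nonzero eigenvalue of frequency zero has an eigenfunction affine in $t$. This leads to the following statement.

\begin{thm}[Fraser--Schoen, {\cite[Section 3]{FS11}}]\label{model}
If $m_\pm\equiv1$, the first eigenvalue is
\[
\Lambda(T)=\min\Big\{\nu(T),\ \frac{1+\epsilon}{\epsilon T}\Big\}.
\]
Its maximum over $T$ is $\lambda_*(\epsilon)$, attained at the common value $T_*$ of the two sides of \eqref{root}. Moreover $2\pi(1+\epsilon)\lambda_*(\epsilon)\le4\pi/t_1$, with equality for $\epsilon=1$.
\end{thm}

Note that $\lambda_*T_*=(1+\epsilon)/\epsilon$. Since $x=\lambda_*$ and $y=\epsilon\lambda_*$ lie in $(0,1)$, we also have
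\begin{equation}\label{two}
T_*=\frac1x+\frac1y>2,\qquad T_*+\log\epsilon=\Big(\frac1x-\log x\Big)+\Big(\frac1y+\log y\Big)>2 .
\end{equation}
The annulus $\Omega_\epsilon$ corresponds to $m_\pm\equiv 1$ and $T=-\log\epsilon$, so its modulus is always smaller than the optimal one.

\subsection{Welding, distortion and approximation}

\begin{thm}[Conformal welding, \cite{LV,Ki}]\label{weld}
Let $h$ be a smooth orientation-preserving diffeomorphism of the unit circle. There are a smooth Jordan curve and conformal maps $g_1,g_2$ of the inside and the outside of the circle onto the two sides of the curve, smooth up to the boundary, such that $g_1=g_2\circ h$ on the circle.
\end{thm}

\begin{thm}[Gronwall, Bieberbach, Koebe, {\cite[Chapter 2]{D}}]\label{univ}
Let $g(\zeta)=r\zeta(1+a\zeta+\cdots)$ be univalent in $\D$, with $r>0$. Then $|a|\le2$, and $g(\D)$ contains $\{|z|<r/4\}$ and has area at least $\pi r^2$. The complement of $(1/g)(\D)$ has area at most $\pi/r^2$.
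\end{thm}

The last result is used only to pass from smooth boundaries to boundaries with corners.

\begin{thm}[Bucur--Nahon, {\cite[Proposition 2.3]{BN}}]\label{cont}
Let $\Omega_j,\Omega$ be bounded Lipschitz planar domains satisfying a uniform cone condition. If the complements of $\Omega_j$ converge to that of $\Omega$ in the Hausdorff sense, and arclength on $\partial\Omega_j$ converges weakly to arclength on $\partial\Omega$, then $\lambda_1(\Omega_j)\to\lambda_1(\Omega)$.
\end{thm}

\section{The eigenvalue deficit}

Write $\lambda=\lambda_1(\Omega)$ and $\delta=\lambda_*-\lambda$. We first show that $\delta\ge0$, and that a small deficit $\delta$ forces $T$ to be close to $T_*$ and $m_-$ to be weakly close to $1$. For a planar domain with such a modulus, the mean of $\log m_-$ is at most $-2$. We then show that these two properties of $m_-$ are compatible only if $K\delta\ge c$.

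Let $\langle u\rangle$ be the arclength mean of $u$ on $\partial\Omega$. For complex-valued $u,v\in H^1(\Omega)$ put
\[
Q(u,v)=\re\Big(\int_\Omega\nabla u\cdot\nabla\bar v-\lambda\int_{\partial\Omega}(u-\langle u\rangle)\bar v\,ds\Big),\qquad Q(u)=Q(u,u).
\]
By \eqref{var} we have $0\le Q(u)\le E(u)$, and therefore
\begin{equation}\label{CS}
|Q(u,v)|\le\sqrt{Q(u)E(v)} .
\end{equation}
Applying \eqref{CS} to an approximate eigenfunction in order to obtain stability in a negative Sobolev norm is an idea of \cite[Proposition 3.1]{BN}; see also \cite{KNPS}.

\subsection{Stability for Riemannian annuli}

Let $\Omega$ be a smooth Riemannian annulus. We weld a disk to each boundary component along a constant-speed parametrization $\gamma_\pm:\partial\D\to\Gamma_\pm$. Two applications of Theorem \ref{weld} give a conformal embedding $z:\overline\Omega\to\mathbb C\setminus\{0\}$ and univalent maps
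\[
g_\pm(\zeta)=e^{-t_\pm}\zeta\,(1+a_\pm\zeta+\cdots),\qquad t_\pm\in\mathbb R,
\]
all smooth up to the boundary, with the following properties. The complementary components of $z(\overline\Omega)$ in the sphere are $g_-(\D)$ and $(1/g_+)(\D)$, and
\[
z\circ\gamma_-=g_-,\qquad z\circ\gamma_+=1/g_+\qquad\text{on }\partial\D .
\]
The leading coefficients have been made positive by rotating the parameters. Set $T'=t_-+t_+$, which in general differs from $T$. Multiplying $z$ by a positive constant changes $t_-$ arbitrarily and keeps $T'$ fixed. We write $\log z=X+iY$ and $dA=dX\,dY$, and we estimate two test functions by the classical area method.

The first test function is $X$. Let $h_\pm=\log(e^{t_\pm}g_\pm/\zeta)=a_\pm\zeta+\cdots$. At the point $\gamma_\pm(e^{i\phi})$ we have $\log z=\pm(t_\pm-i\phi-h_\pm(e^{i\phi}))$. Stokes' formula gives
\begin{equation}\label{EX}
E(X)=\int_\Omega dA=\int_{\partial\Omega}X\,dY=2\pi T'-\int_\D\big(|h_-'|^2+|h_+'|^2\big)\le2\pi T'-\pi\big(|a_-|^2+|a_+|^2\big).
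\end{equation}
In particular $T'>0$. The arclength mean of $X$ on $\Gamma_\pm$ is $\pm t_\pm$, so
\begin{equation}\label{VX}
\Var(X)\ge2\pi\min_a\big(\epsilon(t_-+a)^2+(t_+-a)^2\big)=\frac{2\pi\epsilon}{1+\epsilon}T'^2=\frac{2\pi T'^2}{\lambda_*T_*}.
\end{equation}
Hence $\lambda T'\le\lambda_*T_*$.

Now put $\nu=\nu(T')$ and scale $z$ so that $\tanh t_+=\nu$ and $\tanh t_-=\epsilon\nu$. The second test function is
\[
F=\tfrac12\big(z+1/\bar z\big)=e^{iY}\cosh X .
\]
Its energy $\int\cosh 2X\,dA$ is half the sum of the areas of $z(\Omega)$ and $(1/z)(\Omega)$. By Theorem \ref{univ},
\begin{equation}\label{EF}
E(F)\le\pi(\sinh2t_-+\sinh2t_+)=\nu M,\qquad M=2\pi\big(\epsilon\cosh^2t_-+\cosh^2t_+\big).
\end{equation}
On $\partial\D$, the function $\frac12(g_\pm+\overline{1/g_\pm})$ has mean $-\frac12e^{t_\pm}\bar a_\pm$, and its Fourier coefficient of $\zeta$ is $\cosh t_\pm$. For the two signs these functions are $F\circ\gamma_-$ and $\bar F\circ\gamma_+$. Bessel's inequality therefore gives
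\begin{equation}\label{VF}
\Var(F)\ge M,
\end{equation}
and so $\lambda\le\nu(T')$. The two bounds together say that $\lambda\le\Lambda(T')$, which proves the following.

\begin{prop}\label{bound}
Every smooth Riemannian annulus satisfying \eqref{norm} has $\lambda_1\le\Lambda(T')\le\lambda_*(\epsilon)$.
\end{prop}

\noindent\textbf{Remark.} With Theorem \ref{model}, this recovers \eqref{FS}. For a disk with an eccentric circular hole one has $T'=-\log\epsilon$, and we recover the planar case of \cite{F}.
\medskip

Assume from now on that $\delta\le\delta_0$, where $\delta_0=\delta_0(\epsilon)\le\lambda_*/2$ is a small positive number. The inequalities $\lambda\le\nu(T')$ and $\lambda T'\le\lambda_*T_*$ give $|T'-T_*|\le C\delta$, and hence $\nu-\lambda\le C\delta$. From \eqref{EX} and \eqref{VX} we get $Q(X)+|a_-|^2+|a_+|^2\le C\delta$. Combining this with \eqref{EF}, \eqref{VF}, the inequality $E(X)\ge\lambda\Var(X)$ and the one-quarter theorem, we obtain
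\begin{equation}\label{almost}
Q(X)+Q(F)+|\langle F\rangle|^2\le C\delta,\qquad E(X)\ge2\pi T_*-C\delta,\qquad|X|\le C .
\end{equation}

We must pass from $T'$ to the true modulus $T$, without any quantitative regularity of the welded curves. To do so we compare the two angles $Y$ and $\theta$. Their difference is single-valued. Let
\[
\chi=\max\{-1,\min\{1,Y-\theta-a\}\},\qquad \mathcal E=E(\chi)+\int_\Omega\chi^2\,dA,
\]
where $a\in\mathbb R$ is chosen so that $\langle\chi\rangle=0$. Then $\int_{\partial\Omega}\chi^2ds\le CE(\chi)$ by \eqref{var}. Since $\theta$ is locally harmonic and $\partial_n\theta=0$, we have $\int\nabla\theta\cdot\nabla\chi=0$. Thus
\begin{equation}\label{Echi}
E(\chi)=\int_\Omega\nabla(Y-\theta)\cdot\nabla\chi=\int_\Omega\partial_Y\chi\,dA .
\end{equation}

Take $V=ie^{iY}\chi/\cosh X$. In the coordinates $X,Y$ one computes
\[
\re(\nabla F\cdot\nabla\bar V)=\partial_Y\chi,\qquad\re(F\bar V)=0,\qquad E(V)\le C\mathcal E .
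\]
Hence $Q(F,V)=E(\chi)+\lambda\re\big(\langle F\rangle\int_{\partial\Omega}\bar V ds\big)$, and \eqref{CS} and \eqref{almost} yield
\begin{equation}\label{a1}
E(\chi)\le C\sqrt{\delta\mathcal E}.
\end{equation}
Next take $v=X\chi^2$. Since $X$ and $\chi$ are bounded, $E(v)\le C\mathcal E$. Moreover
\[
Q(X,v)=\int_\Omega\big(\chi^2+2X\chi\,\partial_X\chi\big)dA-\lambda\int_{\partial\Omega}(X-\langle X\rangle)X\chi^2\,ds
\ge\frac12\int_\Omega\chi^2dA-CE(\chi).
\]
By \eqref{CS}, \eqref{almost} and \eqref{a1}, it follows that $\mathcal E\le C\sqrt{\delta\mathcal E}$, that is, $\mathcal E\le C\delta$.

On $G=\{|\chi|<1\}$ we have $\nabla\theta=\nabla Y-\nabla\chi$. Off $G$ we have $\chi^2=1$, and $\nabla\chi=0$ almost everywhere. Using \eqref{Echi} again,
\[
2\pi T=\int_\Omega|\nabla\theta|^2\ge\int_G|\nabla Y-\nabla\chi|^2=\int_GdA-E(\chi)\ge E(X)-\mathcal E\ge2\pi T_*-C\delta .
\]

It follows that the coordinate $t$ is also an approximate eigenfunction. Indeed,
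\[
0\le Q(t)=2\pi T(1-\beta),\qquad\beta=\frac{\lambda T}{\lambda_*T_*}.
\]
So $1-C\delta\le\beta\le1$, $|T-T_*|\le C\delta$ and $Q(t)\le C\delta$. In view of \eqref{two}, we may take $\delta_0$ so small that
\begin{equation}\label{twoT}
T\ge2,\qquad T+\log\epsilon\ge2,\qquad\beta\ge\tfrac12 .
\end{equation}
For real $\psi\in H^1(Z_T)$, using $\langle t\rangle=T/(1+\epsilon)$, we find
\[
Q(t,\psi)=\int_\T\psi(T,\theta)(1-\beta m_+)\,d\theta-\int_\T\psi(0,\theta)(1-\beta m_-)\,d\theta ,
\]
and $|Q(t,\psi)|\le C\sqrt{\delta E(\psi)}$ by \eqref{CS}. We use this in two ways. For harmonic $\psi$ with mean zero on one circle and vanishing on the other, it bounds $\|m_\pm-1\|_{-1/2}$ by duality. For nonnegative $\psi$ vanishing at $t=T$, we combine it with $\beta\le1$. This gives our stability estimate.

\begin{thm}\label{stab}
For each $\epsilon>0$ there are $\delta_0,C>0$ such that every smooth Riemannian annulus with \eqref{norm} and $\delta=\lambda_*-\lambda_1\le\delta_0$ satisfies
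\begin{equation}\label{stabeq}
|T-T_*|+\|m_--1\|^2_{-1/2}+\|m_+-1\|_{-1/2}^2\le C\delta .
\end{equation}
Furthermore, for every nonnegative $\psi\in H^1(Z_T)$ vanishing at $t=T$,
\begin{equation}\label{key}
\int_\T\psi(0,\theta)\,(1-m_-)\,d\theta\le C\sqrt{\delta E(\psi)} .
\end{equation}
\end{thm}

\subsection{The planar case}

Let now $\Omega$ be a smooth planar annular domain with $\delta\le\delta_0$. The conformal map $f:Z_T\to\overline\Omega$ is smooth, and $f'\ne0$ up to the boundary. Consider the harmonic function
\[
B=\log(|f'|/\epsilon),\qquad b=B(0,\cdot)=\log m_- .
\]
By the Cauchy--Riemann equations, $\partial_tB=\partial_\theta\arg f'$ is the turning rate of the Jordan curve $\theta\mapsto f(t+i\theta)$. Thus
\[
\int_\T\partial_tB(t,\theta)\,d\theta=2\pi,\qquad\int_\T|\partial_tB(0,\theta)|\,d\theta=K .
\]
By Jensen's inequality, the mean of $B(T,\cdot)$ is at most $-\log\epsilon$. With \eqref{twoT} this gives
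\begin{equation}\label{entropy}
\int_\T(-b)\,d\theta\ge2\pi(T+\log\epsilon)\ge4\pi .
\end{equation}

For $0<t\le1$, the map $f$ is univalent in the disk of radius $t$ about $t+i\theta$. Theorem \ref{univ} then gives
\begin{equation}\label{bloch}
|\nabla B(t,\theta)|=|f''/f'|\le4/t,\qquad0<t\le1 .
\end{equation}
Since $|\partial_tB|$ is subharmonic, $\int_\T|\partial_tB|\,d\theta$ is convex in $t$. On $[0,1]$ it is therefore at most $\max\{K,8\pi\}\le4K$. Consequently
\begin{equation}\label{L1}
\int_\T|b-b_\tau|\,d\theta\le1,\qquad\text{where }\tau=\frac1{4K},\quad b_\tau=B(\tau,\cdot).
\end{equation}

The first lemma shows that the set where the density is low has small measure when $K\delta$ is small.

\begin{lemma}\label{small}
The set $S=\{\theta:b(\theta)<-1\}$ satisfies $|S|\le C\sqrt{K\delta}$.
\end{lemma}

\begin{proof}
Let $H=\min\{1,(-2B-1)_+\}$, so that $|\nabla H|^2=-2\nabla B\cdot\nabla H$. Fix a smooth cutoff $0\le\eta(t)\le 1$, equal to $1$ for $t\le\frac12$ and to $0$ for $t\ge1$. Green's formula and \eqref{bloch} give
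\[
\int_{Z_T}\eta^2|\nabla H|^2=2\int_\T (H\,\partial_tB)(0,\theta)\,d\theta+2\int_{Z_T}H\,\nabla B\cdot\nabla(\eta^2)\le2K+C .
\]
Hence $\psi=\eta H$ has $E(\psi)\le CK$. At $t=0$ we have $\psi=1$ on $S$, and $m_-\le e^{-1/2}$ wherever $\psi>0$. So \eqref{key} gives $(1-e^{-1/2})|S|\le C\sqrt{K\delta}$.
\end{proof}

This does not yet conflict with \eqref{entropy}, because $b$ could be very negative on a very small set. Such concentration underlies the non-Smirnov domains of Keldysh and Lavrentiev \cite{KeL}. The second lemma rules it out when $K\delta\le 1$. It depends on the injectivity of $f$.

\begin{lemma}\label{tail}
If $\delta_0$ is small enough and $K\delta\le1$, then
\[
|\{\theta:b_\tau(\theta)<-y\}|\le Ce^{-y/10}\qquad\text{for all }y\ge0 .
\]
\end{lemma}

\begin{proof}
It suffices to treat $y\ge y_0$, for a large constant $y_0=y_0(\epsilon)$. Let $h$ be the smallest number of the form $2\pi2^{-j}$ with $h\ge\min\{\tau e^{y/10},\frac12\}$. Then
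\[
\tau\le h\le1,\qquad h\le2\tau e^{y/10}.
\]
Divide $\T$ into arcs of length $h$, and mark those that meet $\{b_\tau<-y\}$. Let $n$ be the number of marked arcs. We may assume $n\ge1$, and we have to bound $nh$.

Let $I$ be a marked arc. Integrating \eqref{bloch} first in $t$ and then in $\theta$, we get $B\le-y+4\log(h/\tau)+4$ on $\{h\}\times I$. The curve $f(\{h\}\times I)$ thus has length at most
\[
\epsilon\,e^{4-y}\,\tau\,(h/\tau)^5\le\varrho,\qquad\text{where }\varrho=32e^4\epsilon\,\tau e^{-y/2}.
\]
Choose a point $p$ on this curve and put $R=e^{32\pi}$. Let $\xi$ be the continuous function on the plane that equals $1$ for $|z-p|\le\varrho$, equals $0$ for $|z-p|\ge R\varrho$, and is affine in $\log|z-p|$ in between. Its Dirichlet energy is $2\pi/\log R=1/16$. As $f$ is injective, $E(\xi\circ f)\le1/16$. Since $\xi\circ f=1$ on $\{h\}\times I$, the Cauchy--Schwarz inequality gives
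\[
\int_I\big(1-\xi(f(i\theta))\big)d\theta\le\int_{[0,h]\times I}|\partial_t(\xi\circ f)|\le\frac h4 .
\]
Let $0\le\eta_I\le1$ be a Lipschitz function on $Z_T$, supported in $[0,h]\times I$, equal to $1$ on the middle half of $\{0\}\times I$, and with $|\nabla\eta_I|\le C/h$. Then $\psi_I=\eta_I\cdot(\xi\circ f)$ satisfies
\begin{equation}\label{psi1}
\int_\T\psi_I(0,\theta)\,d\theta\ge\frac h4,\qquad E(\psi_I)\le C .
\end{equation}

Let $K_I$ be the total absolute curvature of the arc $f(\{0\}\times I)$. Cut this arc into at most $1+K_I$ pieces, each of total absolute curvature at most $1$. On each piece the tangent makes an angle at most $1$ with a fixed direction. Projecting onto that direction and using $\cos1>\frac12$, we see that the piece meets $\{|z-p|\le R\varrho\}$ in a set of length at most $4R\varrho$. Therefore
\begin{equation}\label{psi2}
\int_\T\psi_I(0,\theta)\,m_-\,d\theta\le C\varrho\,(1+K_I).
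\end{equation}

The supports of the $\psi_I$ have disjoint interiors, and $\sum K_I\le K$. Applying \eqref{key} to $\sum\psi_I$ and using \eqref{psi1} and \eqref{psi2}, we obtain
\[
\frac{nh}4\le C\varrho\,n+C\varrho K+C\sqrt{n\delta}.
\]
Since $\tau\le h$, the first term on the right is at most $nh/16$ if $y_0$ is large. The second is at most $Ce^{-y/2}$, and the third is at most $nh/16+C\delta/h$. Hence
\[
nh\le Ce^{-y/2}+C\delta/h .
\]
If $h\ge\frac12$, this gives $\frac12\le Ce^{-y_0/2}+C\delta_0$, which is false for large $y_0$ and small $\delta_0$. So $h<\frac12$, and then $h\ge\tau e^{y/10}$. It follows that $\delta/h\le4K\delta\,e^{-y/10}\le4e^{-y/10}$, which proves the lemma.
\end{proof}

We now combine the two lemmas. Suppose that $\delta\le\delta_0$ and $K\delta\le1$. By \eqref{entropy}, \eqref{L1} and Lemma \ref{tail}, for every $y>0$,
\[
4\pi\le2\pi+\int_S(-b)\le2\pi+1+y|S|+\int_\T(-b_\tau-y)_+\le2\pi+1+y|S|+Ce^{-y/10}.
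\]
Choosing $y=y(\epsilon)$ so that the last term is at most $1$, we get $|S|\ge c$. Lemma \ref{small} then gives $K\delta\ge c$. The same conclusion is immediate if $K\delta>1$, and also if $\delta>\delta_0$, because $K\ge2\pi$.

If $\Omega$ has corners, we round them off at smaller and smaller scales. The boundary lengths and the total absolute curvature converge, and so does $\lambda_1$, by Theorem \ref{cont}. Since $\lambda_*$ is continuous and $c$ is locally uniform in $\epsilon$, the estimate passes to the limit. We have arrived at the main result.

\begin{thm}\label{main}
For each $\epsilon>0$ there is $c>0$, locally uniform in $\epsilon$, such that every planar annular domain with $|\Gamma_+|=2\pi$ and $|\Gamma_-|=2\pi\epsilon$ satisfies
\[
\lambda_1(\Omega)\le\lambda_*(\epsilon)-\frac cK .
\]
\end{thm}

For $\epsilon\in[\frac12,2]$ we combine this with Theorem \ref{model}. For all other $\epsilon$, the bound $\lambda_*<\min\{1,1/\epsilon\}$ gives $\lambda_1|\partial\Omega|\le3\pi<4\pi/t_1$. Since $K\ge2\pi$, we obtain the following.

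\begin{corr}\label{total}
There is a universal constant $c>0$ such that $\lambda_1(\Omega)|\partial\Omega|\le4\pi/t_1-c/K$ for every planar annular domain.
\end{corr}

\section{Examples and Discussion}

\subsection{Oscillating holes in the unit disk}

Periodic oscillation of the boundary is the construction of \cite{BN,KL}. We show that it already achieves the rate in Theorem \ref{main}.

Put $r_*=e^{-T_*}$, so that $r_*<\min\{1,\epsilon\}$ by \eqref{two}. For a large integer $k$ and $0\le a\le4\epsilon$, consider the holes bounded by the following curves:
\begin{enumerate}
\item[(i)] the smooth curve $r=r_*-\big(1+a\sin^2(k\theta/2)\big)/k$;
\item[(ii)] the polygon with $2k$ vertices at the angles $j\pi/k$, whose distances from the origin are alternately $r_*-1/k$ and $r_*-(1+a)/k$.
\end{enumerate}
In both cases the perimeter is less than $2\pi\epsilon$ for $a=0$, and at least $8\epsilon$ for $a=4\epsilon$. We choose $a$ so that it equals $2\pi\epsilon$. Both curves have $K\le Ck$. Both are radial graphs $r=\rho(\theta)$ of period $2\pi/k$, with
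\begin{equation}\label{graph}
1/k\le r_*-\rho\le C/k,\qquad|\rho'|\le C .
\end{equation}

Let $\Omega$ be the unit disk with this hole removed. It consists of the annulus $A_*=\{r_*<r<1\}$ and the layer $L=\{\rho(\theta)<r\le r_*\}$. Cut $L$ along rays into $k$ congruent cells $L_j$. By \eqref{graph}, the dilated cells $kL_j$ are uniformly bi-Lipschitz to a square. If $u_j$ is the mean of $u\in H^1(\Omega)$ on $L_j$, the trace and Poincar\'e inequalities give
\[
\int_{\partial L_j\cap\Gamma_-}|u-u_j|^2ds+\int_{\partial L_j\cap\{r=r_*\}}|u-u_j|^2\,\epsilon\,d\theta\le\frac Ck\int_{L_j}|\nabla u|^2 .
\]
The two measures on the left have the same mass $2\pi\epsilon/k$. We replace $u$ by $u_j$ on each of these arcs, leave it unchanged on the unit circle, and apply the triangle inequality twice. This gives
\[
\|u\|_{L^2(\partial\Omega)}\le\Big(\int_\T\big(|u(e^{i\theta})|^2+\epsilon|u(r_*e^{i\theta})|^2\big)d\theta\Big)^{1/2}+\Big(\frac Ck\int_L|\nabla u|^2\Big)^{1/2}.
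\]
After subtracting a constant from $u$, Theorem \ref{model} bounds the first integral on the right by $\lambda_*^{-1}\int_{A_*}|\nabla u|^2$. Since $A_*$ and $L$ are disjoint, the Cauchy--Schwarz inequality yields $\Var(u)\le(\lambda_*^{-1}+C/k)E(u)$. Thus
\[
\lambda_1(\Omega)\ge\lambda_*-C/k .
\]
Together with Theorem \ref{main} and Corollary \ref{total}, this proves the following two-sided statement. For its last assertion we use the examples with $\epsilon=1$.

\begin{thm}\label{sharp}
Fix $\epsilon>0$. For all sufficiently large $K_0$,
\[
\lambda_*(\epsilon)-\frac C{K_0}\le\sup\lambda_1(\Omega)\le\lambda_*(\epsilon)-\frac c{K_0},
\]
where the supremum is over planar annular domains with \eqref{norm} and $K\le K_0$. This remains true if $\Gamma_+$ is required to be the unit circle. It also remains true if the condition $K\le K_0$ is replaced by the condition that the hole be a polygon with at most $K_0$ sides. When the lengths are not prescribed, \eqref{intro1} holds in each of these cases, with universal constants.
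\end{thm}

Curves of type (i) were tested numerically in \cite[Section 4.3]{RQ}, with mean radius $\epsilon_0$. For $\epsilon=\epsilon_0$ our construction uses the much smaller radius $r_*\approx4\cdot10^{-4}$. The normalized eigenvalue then tends to about $7.205$, against $6.806$ for the circular hole of the same perimeter.

\subsection{Small perturbations of the circular hole}

The remaining examples use a standard second-order estimate.

\begin{lemma}\label{pert}
Let $T$ lie in a compact interval $J\subset(0,\infty)$. Let $m_\pm=1+q_\pm$ have period $2\pi/k$ for some integer $k\ge3$. If $\|q_\pm\|_{L^2}\le c$, then
\[
\lambda_1\ge\Lambda(T)-C\big(\|q_-\|^2_{-1/2}+\|q_+\|_{-1/2}^2\big).
\]
Here $c$ and $C$ depend only on $\epsilon$ and $J$.
\end{lemma}

\begin{proof}
Write a real function as $u=u_0+v$, where $u_0$ contains the angular frequencies $|n|\le1$. Let $\|\cdot\|$ be the boundary norm for $m_\pm\equiv1$. The splitting is orthogonal both for $\|\cdot\|$ and for $E$. After subtracting a constant, we have $\|u_0\|^2\le E(u_0)/\Lambda$. Since $n\nu(nT)\ge2\Lambda$ for $n\ge2$, we also have $\|v\|^2\le E(v)/(2\Lambda)$.

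On each boundary circle $\int qu_0^2=0$, because $q$ has no frequencies $|n|\le2$. The trace theorem and the embedding $H^{1/2}\subset L^4$ give
\[
\Big|\int qu_0v\Big|\le C\|q\|_{-1/2}\sqrt{E(u_0)E(v)},\qquad\Big|\int qv^2\Big|\le C\|q\|_{L^2}E(v).
\]
By Young's inequality, for small $c$,
\[
\int_{\partial\Omega}u^2ds\le\Big(\frac1\Lambda+C\sum_\pm\|q_\pm\|^2_{-1/2}\Big)E(u_0)+\frac1\Lambda E(v),
\]
and the claim follows.
\end{proof}

In particular, the exponents in \eqref{stabeq} are optimal. For the densities take $T=T_*$ and $q_\pm=\alpha\cos3\theta$ with $\alpha\to0$. For the modulus take $q_\pm=0$ and $T\to T_*$.

Now fix $0<\epsilon<1$ and put $T_0=-\log\epsilon$. On $J=[T_0,T_0+1]$ we have $\Lambda=\nu$ by \eqref{two}, and hence $\Lambda'\ge c$. For $T\in J$ consider
\[
f(w)=\exp\Big(w-T+\frac{2\alpha}k\,e^{-kT}\sinh k(w-T)\Big).
\]
For fixed $k$ and small real $\alpha$, this maps $Z_T$ univalently onto the unit disk minus a convex analytic hole. With $\varsigma=e^{-2kT}$,
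\[
|f'(i\theta)|=e^{-T}\,\big|1+\alpha(e^{-ik\theta}+\varsigma e^{ik\theta})\big|\,\exp\Big(-\frac\alpha k(1-\varsigma)\cos k\theta\Big).
\]
So the perimeter of the hole is $2\pi e^{-T}\big(1+\alpha^2/4+O(\alpha^2/k)+O(|\alpha|^3)\big)$. For large $k$ and small $\alpha$, it equals $2\pi\epsilon$ at some $T\in[T_0+\alpha^2/6,\,T_0+\alpha^2]$. The functions $q_\pm$ are $O(|\alpha|)$ and have period $2\pi/k$, so $\|q_\pm\|^2_{-1/2}\le C\alpha^2/k$. Lemma \ref{pert} gives
\[
\lambda_1\ge\lambda_1(\Omega_\epsilon)+(c-C/k)\alpha^2 .
\]
Fixing a large $k$ and letting $\alpha\to0$, we see that criticality in \cite{RQ} cannot be improved to local maximality.

\begin{prop}
For every $\epsilon\in(0,1)$ there are convex analytic holes of perimeter $2\pi\epsilon$ in the unit disk, converging in $C^\infty$ to the concentric circular hole, for which $\lambda_1>\lambda_1(\Omega_\epsilon)$.
\end{prop}

\subsection{Immersed annuli}

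We finally show that Theorem \ref{main} needs the domain to be embedded. Fix smooth functions $\phi_1,\phi_2\ge0$ of integral one, with disjoint supports in $(0,1)$. For large $D$ choose $\gamma\in(0,1]$ with $\int_0^1e^{\gamma\phi_2-D\phi_1}=1$. Put
\[
h=\frac{2\pi(T_*+\log\epsilon)}{3(D-\gamma)},\qquad b(\theta)=(\gamma\phi_2-D\phi_1)(\theta/h)\quad\text{for }0\le\theta\le\frac{2\pi}3,
\]
and extend $b$ with period $2\pi/3$. Then $e^b$ has mean one, and $b+\log\epsilon$ has mean $-T_*$.

Let $U$ be the harmonic function on $Z_{T_*}$ that equals $b+\log\epsilon$ at $t=0$ and $0$ at $t=T_*$. The function $U-t$ has no flux, so it is the real part of a holomorphic function $P$ of period $2\pi i/3$. The function $e^{w+P}$ is multiplied by $e^{2\pi i/3}$ under this shift, so it has a single-valued primitive $f$ on the cylinder. This is a planar immersion satisfying \eqref{norm}, with $m_-=e^b$ and $m_+=1$.

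The Fourier multiplier $n\coth nT_*$ differs from $|n|$ by a smoothing operator. Applied to a fixed bump function rescaled to width $h$, it gives a function bounded by $Ch/(h^2+\theta^2)$ for $|\theta|\le\pi$, whose integral is at most $C$. Hence $K=\int_\T|\partial_tU(0,\theta)|\,d\theta\le CD$.

On the other hand, $q=e^b-1$ is uniformly bounded, is supported on three arcs of length $h$, and has integral zero on each of them. Thus $\|q\|_{L^2}^2\le Ch$ and $|\hat q(n)|\le Ch^2|n|$. Splitting the sum at $|n|=1/h$, we get $\|q\|_{-1/2}^2\le Ch^2\le C/D^2$. Lemma \ref{pert} now gives the following.

\begin{prop}
For each $\epsilon>0$ and all large $K_0$, there is a smooth annulus immersed in the plane that satisfies \eqref{norm}, $K\le K_0$ and $\lambda_1\ge\lambda_*(\epsilon)-C/K_0^2$.
\end{prop}

\subsection{Discussion}

Theorem \ref{sharp} determines the order of the gap but not its leading coefficient. The constant $c$ produced by Lemma \ref{tail} is very small, and we do not know whether $K_0$ times the gap has a limit. We also leave open the case of two or more holes. The argument of Section 3.2 takes place near a single boundary component, so the main missing ingredient there is a replacement for Theorem \ref{stab}.

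\end{document}
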